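\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\kl}{KL}
\DeclareMathOperator{\wass}{W}
\DeclareMathOperator{\dist}{D}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ddpm}{\mathsf Y}
\newcommand{\scored}{\mathsf s}
\newcommand{\target}{P^*}
\newcommand{\slepian}{\mathcal S}
\newcommand{\en}{\mathcal E}
\newcommand{\eps}{\varepsilon}
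\newcommand{\es}{\varepsilon_{\mathrm{score}}}
\newcommand{\inte}{\,\mathrm d}
\newcommand{\tn}[1]{|\mkern-1.5mu|\mkern-1.5mu|#1|\mkern-1.5mu|\mkern-1.5mu|}

\title{Wasserstein bounds for denoising diffusion probabilistic models under total positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the sampling error of denoising diffusion probabilistic models (DDPMs) for totally positive (MTP$_2$) targets.
This class contains the ferromagnetic Ising model on every graph, at every temperature and in every external field.
No Lipschitz condition on the score and no functional inequality is assumed.
There are three main results.
(i) For every such target on $[-1,1]^d$, $O(\eps^{-1}\log^3(d/\eps))$ steps give Wasserstein error $\eps$ per coordinate. The learned denoiser may have a root-mean-square error of order $\eps/\log(d/\eps)$ per coordinate along the sampler.
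(ii) These targets satisfy a multiscale transportation cost inequality with a universal constant.
(iii) For every totally positive target with a finite second moment, the Kullback--Leibler discretization error after $N$ steps is of order $d/N^2$ up to logarithmic factors.
The rates in (i) and (iii) are optimal up to such factors for the early-stopped target, and order $\log d$ steps are necessary in (i).
The proof of (i) encloses the sampler between two controlled F\"ollmer processes, which removes the need for Gr\"onwall's inequality.
\vspace{2mm}

\noindent\textit{Keywords}: FKG inequality, F\"ollmer process, Ising model, monotone coupling, sampling error, stochastic localization.
\end{abstract}

\section{Introduction}

The denoising diffusion probabilistic model (DDPM) of \cite{HJA20} samples a distribution $\target$ on $\R^d$ by evaluating a learned score function $N$ times.
In applications $\target$ has many modes and $N$ is far smaller than $d$.
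The available theory explains either of these features much better than it explains both together.

On one side are bounds in total variation (TV) distance and Kullback--Leibler (KL) divergence \cite{BDDD24,LY25,JZ26,JZL25}.
They allow arbitrary targets, but then need $N$ to be at least of order $d$.
This improves to $\sqrt d$ when the Jacobian of the score is bounded with high probability \cite{JZL25}, a property that can fail \cite{DF26}.
Guarantees with little or no dependence on $d$ require further structure, such as closeness to a finite Gaussian mixture \cite{LCW25} or, for a different sampler, a small Euclidean radius \cite{GCS26}.

On the other side are Wasserstein bounds of order $\sqrt d/N$, that is, $1/N$ per coordinate \cite{AVD25,St26,Ko26}; see \cite{ZPW26,ID26} for later Wasserstein analyses.
They are informative when $N\ll d$, but they propagate errors through a Lipschitz estimate and carry a factor exponential in the integrated Lipschitz constant.
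Koike \cite{Ko26} showed that these hypotheses force a quadratic transportation cost inequality, so they exclude well-separated modes.
He asked whether the optimal rate survives without that inequality, and proved that it does for log-concave targets.
Those targets are still unimodal.

We obtain the rate $1/N$ per coordinate, up to logarithms and in the coordinatewise $L^1$ sense, for a large class of multimodal and strongly dependent targets.
These are the \emph{totally positive} distributions \cite{FKG71,KR80}.
They may have exponentially many modes, coexisting phases and critical correlations.
Our first result (Theorem \ref{thm:main}) is a pathwise bound for all such targets with bounded support.
It has the same form as the log-concave bound of \cite[Theorem 3.5]{Ko26}, including the same term for the score error.
The resulting number of steps is polylogarithmic in the susceptibility of the target, and hence in $d$.
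For ferromagnets, critical slowing down therefore costs the sampler at most a polylogarithmic factor.
Our second result (Theorem \ref{thm:transport}) is an inequality that replaces the quadratic transportation cost inequality on this class.
Our third result (Theorem \ref{thm:kl}) lowers the general KL bound $d^2/N^2$ of \cite{JZ26,JZL25} to $d/N^2$, up to logarithms, without a hypothesis on the Jacobian.

We start from the observation in \cite{Ko26,Ko26ddpm} that the DDPM is the Euler scheme of the F\"ollmer process, whose drift is a martingale.
Total positivity makes this dynamics order preserving.
We add a small nonnegative drift that keeps the F\"ollmer process above the sampler in every coordinate.
The added drift is of first order in the step size, because each coordinate of the posterior mean remains a bounded submartingale.
The expected distance between ordered processes is the difference of their means, and an entropy argument shows that the mean is stable for every target.

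Several ingredients have earlier sources.
Enclosing a chain between two monotone chains is familiar from \cite{PW96}.
Correlation inequalities have been combined with stochastic localization to construct factors of i.i.d.\ processes \cite{NSZ22} and to study Glauber dynamics \cite{EEGP23,BD24}.
The proof of Theorem \ref{thm:kl} uses the auxiliary chain of \cite{JZL25,JZ26}, a covariance inequality in the style of \cite{Ne80}, and the covariance decay of \cite{El20,EM22}.

Section \ref{sec:setting} fixes the setting, Section \ref{sec:main} states the results, and Section \ref{sec:proof} proves the theorems.
Two propositions are proved in Appendix \ref{sec:appendix}.

\paragraph{Notation}
We write $x^j$ for the coordinates of $x\in\R^d$, $|x|$ for its Euclidean norm, and $\one=(1,\dots,1)^\top$.
Inequalities between vectors, the operations $\vee$ and $\wedge$, and the positive and negative parts $x_\pm$ are coordinatewise.
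We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$, and $\gamma_r=N(0,r^2I_d)$.
For a random vector $\xi$, let $\|\xi\|_p=(\E|\xi|^p)^{1/p}$ and
\[
\tn{\xi}:=\Big(\sum_{j=1}^d(\E|\xi^j|)^2\Big)^{1/2}.
\]
We define $\dist(P,Q)$ as the infimum of $\tn{\xi-\xi'}$ over all couplings of $\xi\sim P$ and $\xi'\sim Q$; distances of this kind appear in \cite{Ma96}.
If $\wass_{\ell^1}$ denotes the 1-Wasserstein distance for the cost $\sum_j|x^j-y^j|$ and $\wass_2$ the Euclidean 2-Wasserstein distance, then
\[
d^{-1/2}\wass_{\ell^1}\le\dist\le\wass_2.
\]
Inside these distances, a random vector stands for its law.

\section{Setting}\label{sec:setting}

The target $\target$ has mean $\mu$ and covariance matrix $\Sigma$.
Its \emph{susceptibility}, truncated below at one, is
\[
\chi:=1\vee\frac{\one^\top\Sigma\one}{d}.
\]
Note that $\chi\le d$ when $\target$ is supported in $[-1,1]^d$.
Let $\slepian_t\target$ be the law of $\sqrt t\xi+\sqrt{1-t}Z$ for independent $\xi\sim\target$ and $Z\sim\gamma_1$, and let $\pi_t$ be its density.

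We use the conventions of \cite{Ko26}.
Fix $0<t_0<\dots<t_N=1-\delta<1$, and put $h_i=t_{i+1}-t_i$ and $\beta_i=h_i/t_{i+1}$.
Given $\hat\mu\in\R^d$ and measurable approximations $\scored_i$ of $\nabla\log\pi_{t_i}$, the DDPM sampler is
\begin{equation}\label{eq:ddpm}
\ddpm_0\sim N(\sqrt{t_0}\hat\mu,I_d),\qquad
\ddpm_{i+1}=\frac{\ddpm_i+\beta_i\scored_i(\ddpm_i)}{\sqrt{1-\beta_i}}+\sqrt{\beta_i}Z_i,
\end{equation}
with independent standard Gaussian vectors $Z_i$.

The \emph{F\"ollmer process} $(X_t)_{t\in[0,1]}$ is a Brownian bridge from $0$ to a random endpoint $X_1\sim\target$.
By \cite[Theorem 2.1]{Ko26ddpm}, there is a Wiener process $W$ in its filtration such that
\begin{equation}\label{eq:follmer}
\mathrm dX_t=\frac{\E[X_1\mid X_t]-X_t}{1-t}\inte t+\mathrm dW_t.
\end{equation}
We drive the sampler by the same noise, taking $\ddpm_0=\sqrt{t_0}\hat\mu+W_{t_0}/\sqrt{t_0}$ and $Z_i=(W_{t_{i+1}}-W_{t_i})/\sqrt{h_i}$.

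\subsection{Variance schedule}

Let $\tau_i=t_i/(1-t_i)$ be the signal-to-noise ratio at step $i$, and put $k_i=\tau_{i+1}-\tau_i$.
\begin{enumerate}[label={\normalfont[S]}]
\item\label{S} $t_0\vee\delta\le1/2$, and there is $\eta\in(0,1/4]$ such that $k_i\le\eta\tau_i$ for all $i<N$.
\end{enumerate}
The last condition reads $h_i\le\eta t_i(1-t_{i+1})$, and it implies $\beta_i\le\eta$.
Up to a constant factor in $\eta$, it is the usual condition for geometric-type schedules \cite{JZL25,Ko26}.
If the $\log\tau_i$ are equally spaced, it holds with $N\lesssim\eta^{-1}\log\frac1{t_0\delta}$.

\subsection{Assumptions on the learned score}

As in \cite{Ko26}, the score error is measured either along the sampler or under the forward process.
In both assumptions, $\es:(0,1)\to[0,\infty)$ is non-decreasing.
\begin{enumerate}[label={\normalfont[H]}]
\item\label{H} $\|\scored_i(\ddpm_i)-\nabla\log\pi_{t_i}(\ddpm_i)\|_2\le\es(t_i)$ for all $i<N$.
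\end{enumerate}
\begin{enumerate}[label={\normalfont[H']}]
\item\label{Hp} $\|\scored_i(\xi)-\nabla\log\pi_{t_i}(\xi)\|_2\le\es(t_i)$ for $\xi\sim\slepian_{t_i}\target$ and all $i<N$.
\end{enumerate}
The functions $\scored_i$ need not be continuous or monotone.

\subsection{Total positivity}

\begin{definition}
$\target$ is \emph{totally positive} (MTP$_2$) if it has a density $p$ with respect to a product of $\sigma$-finite measures on $\R$ such that
\[
p(x\vee y)\,p(x\wedge y)\ge p(x)\,p(y)\qquad\text{for all }x,y\in\R^d.
\]
\end{definition}

The property is preserved by the reflection $x\mapsto-x$ and by multiplication of $p$ with nonnegative functions of single coordinates.
We use it only through the FKG inequality \cite{FKG71,KR80}: under a totally positive law, any two square-integrable, coordinatewise non-decreasing functions have nonnegative covariance.

\begin{example}[Spin systems]
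The law on $\{-1,1\}^d$ proportional to $\exp(\sum_{j<l}J_{jl}x^jx^l+\sum_jb_jx^j)$ is totally positive whenever all $J_{jl}\ge0$. The fields $b_j$ are arbitrary.
Random-cluster measures with $q\ge1$ are also totally positive.
The sampler is equivariant under sign changes of coordinates, so our results also apply to antiferromagnets and hard-core models on bipartite graphs, after one side is flipped.
\end{example}

\begin{example}[Markov random fields]
A density proportional to $\exp(-\sum_jV_j(x^j)-\sum_{j<l}U_{jl}(x^j-x^l))$ is totally positive if the $U_{jl}$ are convex, whatever the $V_j$ are.
This includes lattice $\varphi^4$ models and total variation image priors with arbitrary pixelwise data terms.
Product measures are totally positive as well.
\end{example}

Already for the totally positive law $\frac12(\delta_{\one}+\delta_{-\one})$, the score at time $1/2$ has Lipschitz constant of order $d$.

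\section{Main results}\label{sec:main}

We begin with the Wasserstein bound, which holds for the same-noise coupling.

\begin{theorem}\label{thm:main}
Let $\target$ be totally positive and supported in $[-R,R]^d$, where $R\ge1$.
Assume \ref{S} and \ref{H}. Then
\begin{multline}\label{eq:main}
\tn{\ddpm_N-t_N^{-1/2}X_{t_N}}\lesssim
\big(1\wedge R\sqrt{dt_0}\big)\big(|\mu-\hat\mu|+R\sqrt{\chi dt_0}\big)\\
+R\sqrt d\,\eta\log\frac1\eta\log\frac1{t_0\delta}
+\int_{t_0}^{t_N}\frac{\es(t)}{t^{3/2}}\inte t.
\end{multline}
With $(R\delta+\sqrt\delta)\sqrt d$ added on the right, the bound holds for $\tn{\ddpm_N-X_1}$, and hence for $\dist(\ddpm_N,\target)$.
\end{theorem}

\begin{proof}
See Section \ref{pr:main}.
\end{proof}

A learned score corresponds to the denoiser $y\mapsto(y+(1-t_i)\scored_i(y))/\sqrt{t_i}$. Along the sampler, its deviation from the posterior mean is
\begin{equation}\label{eq:ei}
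e_i:=\frac{1-t_i}{\sqrt{t_i}}\big(\scored_i(\ddpm_i)-\nabla\log\pi_{t_i}(\ddpm_i)\big).
\end{equation}

\begin{corollary}[Number of steps]\label{coro}
There is a universal constant $c>0$ with the following property.
Let $\target$ be totally positive on $[-1,1]^d$, let $\hat\mu=\mu$ and let $0<\eps\le1/2$.
There is a schedule, depending only on $\chi$ and $\eps$, with
\[
N\lesssim\eps^{-1}\log^3(\chi/\eps),
\]
such that $\max_i\|e_i\|_2\le c\eps\sqrt d/\log(\chi/\eps)$ implies
\[
\frac1d\sum_{j=1}^d\E|\ddpm_N^j-X_1^j|\le\eps.
\]
The same holds for the standard initialization $\hat\mu=0$ if $\chi$ is replaced by $d$.
\end{corollary}

\begin{proof}
For a small universal $c'$, take $t_0=c'\eps^2/\chi$, $\delta=c'\eps^2$ and $\eta=c'\eps/(L\log(L/\eps))$, where $L=\log\frac1{t_0\delta}$.
Space the $\log\tau_i$ equally.
Assumption \ref{H} holds with $\es(t)=\frac{\sqrt t}{1-t}\max_i\|e_i\|_2$, so the integral in \eqref{eq:main} is at most $L\max_i\|e_i\|_2$.
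For $\hat\mu=0$, take $t_0=c'\eps^2/d$ and use $|\mu|\le\sqrt d$.
\end{proof}

\begin{rmk}[Local accuracy]
Suppose that the target and the sampler are invariant under a transitive group of permutations, as for the Ising model on a torus.
Then every coordinate has error at most $\eps$ in Corollary \ref{coro}.
For spins, the signs of any $m$ given coordinates of $\ddpm_N$ are then within $m\eps$ of their true law in TV distance, uniformly in the temperature.
\end{rmk}

\begin{rmk}[The quadratic cost]
The distance $\dist$ is weaker than $\wass_2$.
If $\Pi$ is the projection onto $[-R,R]^d$, then $\wass_2(\Pi\ddpm_N,\target)^2\le2R\sqrt d\,\tn{\ddpm_N-X_1}$.
Thus polylogarithmically many steps also give $\wass_2$ error $\eps\sqrt d$, with $\eps^{-2}$ in place of $\eps^{-1}$.
Theorem \ref{thm:main} does not assert first order for $\wass_2$ itself. For laws on $\{-1,1\}^d$ one has $\wass_2^2=2\wass_{\ell^1}$, so there it is the squared distance that measures misplaced mass.
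\end{rmk}

The mechanism behind Theorem \ref{thm:main} is easiest to see with exact scores. The entire discretization error is then dominated by a weak external field.
Let $\target_\rho(\mathrm dx)\propto e^{\rho\one\cdot x}\target(\mathrm dx)$.

\begin{proposition}\label{prop:field}
Let $\target$ be as in Theorem \ref{thm:main}, let the scores be exact, and let $\hat\mu\in[-R,R]^d$.
For any schedule and any $\alpha\in(0,1)$, put $\kappa=\tau_0\vee\max_ik_i$ and $\rho=8R\kappa\log(4d/\alpha)$.
There are random vectors $\xi^\pm\sim\slepian_{t_N}\target_{\pm\rho}$ such that, with probability at least $1-\alpha$,
\[
\xi^--\frac{\rho}{\tau_N}\one\le\ddpm_N\le\xi^++\frac{\rho}{\tau_N}\one.
\]
\end{proposition}

\begin{proof}
See Appendix \ref{pr:field}.
\end{proof}

When phases coexist, a weak field can change $\target$ completely.
For this reason the proof of Theorem \ref{thm:main} applies the field gradually, in proportion to the signal-to-noise ratio.

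Our next result identifies what takes the place of the quadratic transportation cost inequality. It uses the KL divergence at all noise levels.

\begin{theorem}\label{thm:transport}
Let $\target$ be as in Theorem \ref{thm:main}.
For every distribution $Q$ on $\R^d$ with a finite second moment,
\begin{equation}\label{eq:transport}
\dist(Q,\target)\lesssim\int_0^{R\sqrt d}\sqrt{\kl(Q*\gamma_r\mid\target*\gamma_r)}\inte r.
\end{equation}
\end{theorem}

\begin{proof}
See Section \ref{pr:transport}.
\end{proof}

\begin{rmk}[Total positivity cannot be omitted]
Let $Q=\delta_0$, and let $\target$ be the equal mixture of $Q$ and the uniform law on $\{-1,1\}^d$.
The divergence in \eqref{eq:transport} is at most $\log2$.
By convexity and $\log\cosh x\ge x^2/2-x^4/12$, it is also at most $d/r^4$.
The integral is therefore at most $2d^{1/4}$, whereas $\dist(Q,\target)=\sqrt d/2$.
\end{rmk}

We turn to the KL error of the sampler. Here the support may be unbounded, and the score error is the one controlled by training.

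\begin{theorem}\label{thm:kl}
Let $\target$ be totally positive with a finite second moment.
Assume \ref{S} and \ref{Hp}. Then the law $P^{\ddpm_N}$ of the output satisfies
\begin{multline*}
\kl(\slepian_{t_N}\target\mid P^{\ddpm_N})\lesssim
t_0\big(|\mu-\hat\mu|^2+\trace\Sigma\big)+dt_0^2\\
+d\eta^2\log(2d)\log\frac1{t_0\delta}
+\int_{t_0}^{t_N}\frac{\es(t)^2}{t}\inte t.
\end{multline*}
\end{theorem}

\begin{proof}
See Section \ref{pr:kl}.
\end{proof}

This is the bound of \cite[Proposition 3.3]{Ko26} with the squared Lipschitz constant replaced by $\log(2d)$.
The proof does not bound the operator norm of the Jacobian. It only needs the action of the Jacobian on the single vector $\one$.

Finally, we give lower bounds that hold for every schedule.

\begin{proposition}\label{prop:lb}
Consider any schedule with $N\ge1$ steps and $\delta\le1/2$, with exact scores and $\hat\mu=\mu$.
\begin{enumerate}[label={\normalfont(\alph*)}]
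\item If $\target=\delta_0$, then $\dist(\ddpm_N,\slepian_{t_N}\target)\gtrsim\sqrt{d\delta}/N$ and $\kl(\slepian_{t_N}\target\mid P^{\ddpm_N})\gtrsim d/N^2$.
\item There is a universal $c>0$ such that, if $N\le c\log d$, then $\wass_{\ell^1}(\ddpm_N,\target)\ge d/16$ for some totally positive $\target$ on $\{-1,1\}^d$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{pr:lb}.
\end{proof}

Part (a) is a variant of the Gaussian lower bounds in \cite{JZL25,Ko26}. For fixed $\delta$, it shows that the rates in \eqref{eq:main} and Theorem \ref{thm:kl} are optimal up to logarithms.
Part (b) shows that some logarithmic dependence on $d$ is necessary. We do not determine its exact power.

\section{Proofs of the main results}\label{sec:proof}

In Sections \ref{sec:sl}--\ref{pr:transport}, $\target$ is totally positive and supported in $[-R,R]^d$ with $R\ge1$.

\subsection{The sampler in signal-to-noise time}\label{sec:sl}

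For $\tau\ge0$ and $\theta\in\R^d$, let $a(\tau,\theta)$ and $A(\tau,\theta)$ be the mean and covariance matrix of the law proportional to $e^{\theta\cdot x-\tau|x|^2/2}\target(\mathrm dx)$.
Its normalizing constant solves the backward heat equation. Taking the gradient of its logarithm gives
\begin{equation}\label{eq:pde}
\nabla a=A,\qquad \partial_\tau a+\tfrac12\Delta a+Aa=0.
\end{equation}
The tilted law is totally positive, so the FKG inequality yields
\begin{equation}\label{eq:pos}
0\le A_{jl}\le R^2,\qquad\text{and hence}\qquad\theta\le\theta'\ \Longrightarrow\ a(\tau,\theta)\le a(\tau,\theta').
\end{equation}

With $\tau=t/(1-t)$, define
\[
\theta_\tau=\frac{X_t}{1-t},\qquad B_\tau=\int_0^t\frac{\mathrm dW_s}{1-s},\qquad w_\tau=W_t.
\]
In the time-changed filtration, $B$ is a Wiener process and $w$ is a continuous martingale with $\langle w^j\rangle\le1$.
The vector $\theta_\tau-\tau X_1$ has law $N(0,\tau I_d)$ and is independent of $X_1$.
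Thus $a(\tau,\theta_\tau)=\E[X_1\mid\theta_\tau]$, and \eqref{eq:follmer} becomes the stochastic localization equation
\[
\mathrm d\theta_\tau=a(\tau,\theta_\tau)\inte\tau+\mathrm dB_\tau,\qquad\the\numexpr0\relax=\theta_0.
\]
Put $T=\tau_N\ge1$ and $\hat\theta_i=\sqrt{t_i}\,\ddpm_i/(1-t_i)$.
Tweedie's formula turns \eqref{eq:ddpm} into
\begin{equation}\label{eq:euler0}
\hat\theta_{i+1}=\hat\theta_i+k_i\big(a(\tau_i,\hat\theta_i)+e_i\big)+\frac{W_{t_{i+1}}-W_{t_i}}{1-t_{i+1}},
\end{equation}
with $e_i$ as in \eqref{eq:ei}.
Integrating the noise term by parts, we obtain
\begin{align}
\hat\theta_0&=\int_0^{\tau_0}(\hat\mu+w_r)\inte r+B_{\tau_0},\label{eq:init}\\
\hat\theta_{i+1}-\hat\theta_i&=\int_{\tau_i}^{\tau_{i+1}}\big(a(\tau_i,\hat\theta_i)+e_i+w_r-w_{\tau_i}\big)\inte r+B_{\tau_{i+1}}-B_{\tau_i}.\label{eq:euler}
\end{align}
Note also that
\begin{equation}\label{eq:back}
\ddpm_N-t_N^{-1/2}X_{t_N}=\sqrt{t_N}\,(\hat\theta_N-\theta_T)/T.
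\end{equation}

\subsection{Controlled processes}

A \emph{control} is a progressively measurable process $u$ in $\R^d$ with locally integrable paths.
Since $a$ is globally Lipschitz in $\theta$, the equation
\[
\theta^u_\tau=\int_0^\tau\big(a(r,\theta^u_r)+u_r\big)\inte r+B_\tau
\]
has a unique solution, path by path.
The Lipschitz constant, which may be as large as $R^2d$, is used only for existence and uniqueness.
The first lemma is the classical comparison principle for cooperative systems.

\begin{lemma}[Comparison]\label{lem:comp}
If $u\le u'$, then $\theta^u\le\theta^{u'}$.
\end{lemma}

\begin{proof}
The difference $D=\theta^{u'}-\theta^u$ solves $\dot D=\bar AD+u'-u$ with $D_0=0$, where $\bar A_\tau$ is an average of the matrices $A(\tau,\cdot)$.
By \eqref{eq:pos}, every Picard iterate of this linear equation, started from zero, is nonnegative.
\end{proof}

The next lemma does not use total positivity. Set $\tau_*=1/(2R^2d)$.

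\begin{lemma}[Stability of the mean]\label{lem:mean}
Let $T\ge1$, and suppose that $\en(\tau):=\E\int_0^\tau|u_r|^2\inte r$ is finite at $\tau=T$. Then
\[
\Big|\frac{\E\theta^u_T}{T}-\mu\Big|\le5\int_{\tau_*}^T\Big(\sqrt{\frac{\en(\tau)}{\tau}}+\|u_\tau\|_2\Big)\frac{\mathrm d\tau}{\tau}.
\]
\end{lemma}

\begin{proof}
The law of $B+\int_0^\cdot u$ on $[0,\tau]$ has relative entropy at most $\en(\tau)/2$ with respect to Wiener measure \cite[Proposition 1]{Le13}.
The same solution map sends $B+\int_0^\cdot u$ to $\theta^u$ and $B$ to $\theta$.
So the law of $\theta^u_\tau$ has relative entropy at most $\en(\tau)/2$ with respect to that of $\theta_\tau$.
Consequently, if a map $G:\R^d\to\R^d$ satisfies $\E e^{v\cdot G(\theta_\tau)}\le e^{\sigma^2|v|^2/2}$ for all $v$, the Donsker--Varadhan inequality gives
\begin{equation}\label{eq:dv}
|\E G(\theta^u_\tau)|\le\sigma\sqrt{\en(\tau)}.
\end{equation}

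By Hoeffding's lemma, we may take $G=a(\tau,\cdot)-\mu$ and $\sigma=R\sqrt d$. Integrating over $[0,\tau_*]$, we get
\[
\Big|\frac{\E\theta^u_{\tau_*}}{\tau_*}-\mu\Big|
\le R\sqrt{d\,\en(\tau_*)}+\sqrt{\frac{\en(\tau_*)}{\tau_*}}
\le2\sqrt{\frac{\en(\tau_*)}{\tau_*}}
\le4\int_{\tau_*}^{2\tau_*}\sqrt{\frac{\en(\tau)}{\tau}}\frac{\mathrm d\tau}{\tau}.
\]
Next take $G(\theta)=a(\tau,\theta)-\theta/\tau$.
Then $G(\theta_\tau)$ is a conditional expectation of $X_1-\theta_\tau/\tau\sim N(0,I_d/\tau)$.
By Jensen's inequality, \eqref{eq:dv} holds with $\sigma=\tau^{-1/2}$.
It remains to integrate the identity
\[
\frac{\mathrm d}{\mathrm d\tau}\frac{\E\theta^u_\tau}{\tau}=\frac{\E G(\theta^u_\tau)+\E u_\tau}{\tau}
\]
over $[\tau_*,T]$, and to note that $2\tau_*\le T$.
\end{proof}

The third lemma holds for nonnegative controls of any size. This uniformity lets us treat score errors and discretization errors together.

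\begin{lemma}[Quadrature error]\label{lem:tail}
Let $u\ge0$ and $\zeta_\tau=a(\tau,\theta^u_\tau)-w_\tau$.
For every deterministic measurable $\phi:[0,T]\to[0,1]$, every $j$ and every $x\ge0$,
\[
P\Big(\inf_{\tau\le T}\int_0^\tau\phi(r)\inte\zeta^j_r\le-x\Big)\le2e^{-x/(6R)}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:pde} and It\^o's formula, $\mathrm da(\tau,\theta^u_\tau)=Au_\tau\inte\tau+A\inte B_\tau$, and $Au_\tau\ge0$ by \eqref{eq:pos}.
So $a^j_\tau:=a^j(\tau,\theta^u_\tau)$ is a submartingale with values in $[-R,R]$. Let $M$ be its martingale part.

On $[-R,R]$, the function $g(y)=\cos\frac{y+R}{2R}$ satisfies $g'\le0$, $g''=-g/(4R^2)$ and $1/2\le g\le1$.
Therefore $g(a^j_\tau)\exp(\langle M\rangle_\tau/(8R^2))$ is a nonnegative local supermartingale, and
\[
\E\exp\big(\langle M\rangle_T/(8R^2)\big)\le2.
\]
The martingale $U=\int_0^\cdot\phi\inte(M-w^j)$ satisfies $U\le\int_0^\cdot\phi\inte\zeta^j$ and $\langle U\rangle_T\le2\langle M\rangle_T+2$.
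By the Cauchy--Schwarz inequality and the exponential supermartingale,
\[
\E e^{-U_T/(6R)}\le\big(\E e^{\langle U\rangle_T/(18R^2)}\big)^{1/2}\le(2e^{1/9})^{1/2}\le2.
\]
Doob's maximal inequality for the submartingale $e^{-U/(6R)}$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{pr:main}

\paragraph{Step 1: construction of an upper process.}
Set $\lambda=24R\eta\log(1/\eta)$, and let $g_\tau=\hat\mu+w_\tau-a(\tau,\theta_\tau)$ for $\tau\le\tau_0$.
Define a nonnegative control by
\[
\bar u_\tau=\begin{cases}
0,&0\le\tau<\tau_0/2,\\
2\lambda\one+(g_\tau)_++(g_{\tau-\tau_0/2})_+,&\tau_0/2\le\tau<\tau_0,\\
\lambda\one+(e_i)_+,&\tau_i\le\tau<\tau_{i+1}.
\end{cases}
\]
The terms involving $g$ and $e_i$ offset the initialization and score errors.
The terms involving $\lambda$ build a reserve against the discretization error.
We add a reflection term $K$, which acts only on coordinates whose reserve is exhausted.

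Precisely, write $\underline r=\tau_i$ and $\overline r=\tau_{i+1}$ for $r\in[\tau_i,\tau_{i+1})$. Let $\theta^+$ solve
\[
\theta^+_\tau=\int_0^\tau\big(a(r,\theta^+_r)+\bar u_r\big)\inte r+K_\tau+B_\tau,
\]
where $K=0$ on $[0,\tau_0]$ and, for $\tau\ge\tau_0$,
\[
K^j_\tau=\max_{\tau_0\le r\le\tau}(S^j_r)_-,\qquad
S_\tau=\lambda\tau\one+\int_{\tau_0}^\tau(\zeta_r-\zeta_{\underline r})\inte r,\qquad
\zeta_r=a(r,\theta^+_r)-w_r.
\]
Changing the path $\theta^+$ by $D$ changes the right-hand side on $[0,\tau]$ by at most $C_{d,R}\int_0^\tau\sup_{r'\le r}|D_{r'}|\inte r$.
Picard iteration therefore gives a unique adapted solution.

Since $S$ is absolutely continuous, so is $K$. For almost every $\tau\ge\tau_0$,
\begin{equation}\label{eq:Kdot}
0\le\dot K^j_\tau\le|\zeta^j_\tau-\zeta^j_{\underline\tau}|\,1_{\{S^j_\tau\le0\}}.
\end{equation}
Thus $\theta^+=\theta^u$ for the control $u=\bar u+\dot K\ge0$, and Lemma \ref{lem:comp} gives $\theta^+\ge\theta$.

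\paragraph{Step 2: the upper process dominates the sampler.}
We claim that
\begin{equation}\label{eq:dom}
\theta^+_{\tau_i}-\hat\theta_i\ge S_{\tau_i}+K_{\tau_i}\ge0,\qquad i=0,\dots,N.
\end{equation}
The second inequality holds by the definition of $K$.
For $i=0$, we use $\theta^+\ge\theta$, \eqref{eq:pos} and \eqref{eq:init} to get
\[
\theta^+_{\tau_0}-\hat\theta_0\ge\int_0^{\tau_0}(\bar u_r-g_r)\inte r\ge\lambda\tau_0\one=S_{\tau_0}.
\]
If \eqref{eq:dom} holds for $i$, then $a(\tau_i,\hat\theta_i)\le a(\tau_i,\theta^+_{\tau_i})$.
By \eqref{eq:euler}, the increment of $\theta^+-\hat\theta$ over the next step is at least
\[
\int_{\tau_i}^{\tau_{i+1}}(\zeta_r-\zeta_{\tau_i}+\lambda\one)\inte r+K_{\tau_{i+1}}-K_{\tau_i}.
\]
This is the increment of $S+K$, which proves the claim.

\paragraph{Step 3: the size of the control.}
Fix $\tau\in[\tau_0,T]$. Integration by parts gives
\[
S_\tau=\lambda\tau\one+\eta\tau\int_{\tau_0}^\tau\phi(r)\inte\zeta_r,\qquad\phi(r)=\frac{\overline r\wedge\tau-r}{\eta\tau},
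\]
and $0\le\phi\le1$ on $[\tau_0,\tau]$ by \ref{S}.
Lemma \ref{lem:tail} yields $P(S^j_\tau\le0)\le2e^{-\lambda/(6R\eta)}=2\eta^4$.
Since $\|\zeta^j_\tau-\zeta^j_{\underline\tau}\|_4\le4R$, \eqref{eq:Kdot} and the Cauchy--Schwarz inequality give $\|\dot K_\tau\|_2\lesssim R\eta\sqrt d\le\lambda\sqrt d$.

To bound $g$, write $A_r=A(r,\theta_r)$. By the law of total variance, $\E[\one^\top A_r\one]\le\one^\top\Sigma\one$.
It\^o's isometry and \eqref{eq:pos} then give
\[
\E|a(\tau,\theta_\tau)-\mu|^2=\int_0^\tau\sum_{j,l}\E[(A_r)_{jl}^2]\inte r\le R^2\int_0^\tau\E[\one^\top A_r\one]\inte r\le R^2\chi d\tau.
\]
As $\tau_0\le2t_0$, it follows that $\sup_{\tau\le\tau_0}\|g_\tau\|_2\lesssim b:=|\mu-\hat\mu|+R\sqrt{\chi dt_0}$.

Define functions on $(0,T]$ by
\[
f_1=b\,1_{[\tau_0/2,\tau_0]},\qquad
f_2=\lambda\sqrt d\,1_{[\tau_0/2,T]},\qquad
f_3(\tau)=\frac{\sqrt t\,\es(t)}{\tau}1_{[\tau_0,T]}(\tau),
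\]
where $t=\tau/(1+\tau)$.
The function $\tau f_3(\tau)$ is non-decreasing. By \ref{H} and \ref{S}, $\|e_i\|_2\le f_3(\tau_i)\le2f_3(\tau)$ for $\tau\in[\tau_i,\tau_{i+1}]$.
Altogether, $\|u_\tau\|_2\lesssim(f_1+f_2+f_3)(\tau)$ for almost every $\tau$.

\paragraph{Step 4: the mean of the upper process.}
By Lemma \ref{lem:mean} and Minkowski's inequality,
\[
\Big|\frac{\E\theta^+_T}{T}-\mu\Big|\lesssim\sum_{m=1}^3J(f_m),\qquad
J(f):=\int_{\tau_*}^T\bigg\{\Big(\frac1\tau\int_0^\tau f^2\Big)^{1/2}+f(\tau)\bigg\}\frac{\mathrm d\tau}{\tau}.
\]
Direct integration gives
\[
J(f_1)\le2b\sqrt{\tau_0}\int_{\tau_*\vee(\tau_0/2)}^\infty\frac{\mathrm d\tau}{\tau^{3/2}}\lesssim b\,(1\wedge R\sqrt{dt_0}),\qquad
J(f_2)\lesssim\lambda\sqrt d\log\frac1{t_0\delta}.
\]
The monotonicity of $\tau f_3(\tau)$ implies $\int_{r/2}^rf_3^2\le rf_3(r)^2$. Splitting $(0,\tau]$ into dyadic intervals, we obtain
\[
\Big(\frac1\tau\int_0^\tau f_3^2\Big)^{1/2}\le\sum_{n\ge0}2^{-n/2}f_3(2^{-n}\tau).
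\]
Hence
\[
J(f_3)\lesssim\int_{\tau_0}^Tf_3(\tau)\frac{\mathrm d\tau}{\tau}=\int_{t_0}^{t_N}\frac{\es(t)}{t^{3/2}}\inte t.
\]
Thus $|\E\theta^+_T/T-\mu|$ is at most a constant times the right-hand side of \eqref{eq:main}.

\paragraph{Step 5: conclusion.}
Reflecting the target, the sampler and the noise through the origin, we obtain a lower process $\theta^-$ with the same bound on its mean.
Almost surely, both $\hat\theta_N$ and $\theta_T$ lie between $\theta^-_T$ and $\theta^+_T$. Therefore
\[
\frac{\tn{\hat\theta_N-\theta_T}}{T}\le\frac{|\E\theta^+_T-\E\theta^-_T|}{T}\le\Big|\frac{\E\theta^+_T}{T}-\mu\Big|+\Big|\frac{\E\theta^-_T}{T}-\mu\Big|.
\]
By \eqref{eq:back}, this proves \eqref{eq:main}.
The last assertion follows from $\|t_N^{-1/2}X_{t_N}-X_1\|_2\le(1-\sqrt{t_N})R\sqrt d+\sqrt{d\delta}$.\qed

\subsection{Proof of Theorem \ref{thm:transport}}\label{pr:transport}

Apply the time change of Section \ref{sec:sl} to the F\"ollmer process of $Q$.
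This gives a process $\theta^Q$ and a Wiener process $B$ with $\mathrm d\theta^Q_\tau=a^Q_\tau\inte\tau+\mathrm dB_\tau$, where the posterior mean $a^Q_\tau$ is bounded in $L^2$.
Define the controlled processes for $\target$ with this $B$. Then $\theta^Q=\theta^u$ for $u_\tau=a^Q_\tau-a(\tau,\theta^Q_\tau)$.

Since $u_\tau$ is a function of $\theta^Q_\tau$, Girsanov's theorem shows that $\en(\tau)/2$ equals the relative entropy of the path $\theta^Q$ with respect to the path $\theta^0$ on $[0,\tau]$.
Given their endpoints, both paths are Brownian bridges. So this is also the relative entropy of the endpoints:
\[
\en(\tau)=2\kl(Q*\gamma_r\mid\target*\gamma_r),\qquad r=\tau^{-1/2}.
\]
By Lemma \ref{lem:comp}, both $\theta^Q$ and $\theta^0$ lie between $\theta^{-u_-}$ and $\theta^{u_+}$.
We apply Lemma \ref{lem:mean} to these two controls and use
\[
\int_{\tau_*}^\infty\|u_s\|_2\frac{\mathrm ds}{s}=\int_{\tau_*}^\infty\frac1{\tau^2}\int_{\tau_*}^\tau\|u_s\|_2\inte s\inte\tau\le\int_{\tau_*}^\infty\frac{\sqrt{\en(\tau)}}{\tau^{3/2}}\inte\tau.
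\]
For every $T\ge1$, this gives
\[
\frac{\tn{\theta^Q_T-\theta^0_T}}{T}\lesssim\int_{\tau_*}^\infty\frac{\sqrt{\en(\tau)}}{\tau^{3/2}}\inte\tau
\lesssim\int_0^{R\sqrt{2d}}\sqrt{\kl(Q*\gamma_r\mid\target*\gamma_r)}\inte r.
\]
The last integrand is non-increasing in $r$, so the upper limit may be replaced by $R\sqrt d$.
As $T\to\infty$, the laws of $\theta^Q_T/T$ and $\theta^0_T/T$ converge in $\wass_2$ to $Q$ and $\target$, which proves \eqref{eq:transport}.\qed

\subsection{Proof of Theorem \ref{thm:kl}}\label{pr:kl}

We now assume only that $\target$ is totally positive with a finite second moment.
For $s>0$, let $p_s=e^{\psi_s}$ be the density of $Y=\xi+\sqrt sZ$, where $\xi\sim\target$ and $Z\sim\gamma_1$ are independent.
Put $\bar z=\E[Z\mid Y]$ and $C_s=\Cov[Z\mid Y]$.

\begin{lemma}\label{lem:chi}
For $0<s'<s''$,
\[
\int_{s'}^{s''}\E|C_s\one|^2\frac{\mathrm ds}{s}\le d\Big(1+\log\frac{s''}{s'}\Big).
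\]
\end{lemma}

\begin{proof}
With $\tau=1/s$, we have $C_s=\tau A_\tau$, where $A_\tau=\Cov[\xi\mid Y]$.
We use the standard identity $\frac{\mathrm d}{\mathrm d\tau}\E A_\tau=-\E A_\tau^2$ of stochastic localization \cite{El20,EM22,BDDD24}.
It shows that $f(\tau)=\E[\one^\top A_\tau\one]$ satisfies $f'(\tau)=-\E|A_\tau\one|^2$.
Moreover, $0\le f(\tau)\le\E[(\one\cdot(\xi-Y))^2]=d/\tau$.
The integral equals $-\int_{1/s''}^{1/s'}\tau f'(\tau)\inte\tau$, and integration by parts gives the claim.
\end{proof}

The derivative of the score along the probability flow $\dot y=-\frac12\nabla\psi_s(y)$ is
\[
\Xi_s:=\partial_s\nabla\psi_s-\tfrac12\nabla^2\psi_s\nabla\psi_s=\tfrac12\big(\nabla\Delta\psi_s+\nabla^2\psi_s\nabla\psi_s\big).
\]
Total positivity enters through the following estimate.

\begin{lemma}\label{lem:Xi}
$s^3\E|\Xi_s(Y)|^2\lesssim d+\log(2d)\E|C_s\one|^2$.
\end{lemma}

\begin{proof}
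At the point $Y$, differentiation of the Gaussian kernel gives
\[
\nabla\psi_s=-\frac{\bar z}{\sqrt s},\qquad
\nabla^2\psi_s=\frac{C_s-I_d}{s},\qquad
\nabla\Delta\psi_s=-\frac{\E[|Z-\bar z|^2(Z-\bar z)\mid Y]}{s^{3/2}}.
\]
Hence
\begin{equation}\label{eq:Xi}
2s^{3/2}\Xi_s(Y)=\bar z+C_s\bar z-\Cov[|Z|^2,Z\mid Y].
\end{equation}
Let $\ell=\sqrt{8\log(2d)}$ and $\Psi=\sum_l(|Z^l|-\ell)_+^2$.
Then $|Z|^2=\sum_l\varphi(Z^l)+\Psi$ for a $2\ell$-Lipschitz function $\varphi$.
The conditional law of $\xi$ given $Y$ is totally positive, and hence so is that of $Z$.
The FKG inequality, applied to the non-decreasing functions $z\mapsto2\ell z\pm\varphi(z)$, gives
\[
|\Cov[\varphi(Z^l),Z^j\mid Y]|\le2\ell\,(C_s)_{jl}.
\]
Summing over $l$, we get $|\Cov[\sum_l\varphi(Z^l),Z\mid Y]|\le2\ell|C_s\one|$.

Next write $\bar z=z'+z''$, where $z'$ is the projection of $\bar z$ onto $[-\ell,\ell]^d$.
Since $C_s$ has nonnegative entries, $|C_sz'|\le\ell|C_s\one|$.
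By Jensen's inequality, $|z''|\le\E[\sqrt\Psi\mid Y]$.

For the remaining terms, the Gaussian tail bound and Minkowski's inequality give $\|\Psi\|_4\lesssim de^{-\ell^2/8}\lesssim1$ and $\|\Psi\|_2\lesssim de^{-\ell^2/4}\lesssim1/d$.
The operator norm of $C_s$ is at most $\E[|Z|^2\mid Y]$. So H\"older's inequality yields
\[
\|C_sz''\|_2\le\big\||Z|^2\big\|_4\|\Psi\|_2^{1/2}\lesssim\sqrt d,\qquad
\|\Cov[\Psi,Z\mid Y]\|_2\le\|\Psi\|_4\|Z\|_4\lesssim\sqrt d.
\]
Inserting these bounds and $\|\bar z\|_2\le\sqrt d$ into \eqref{eq:Xi} proves the lemma.
\end{proof}

\begin{proof}[\bf\upshape Proof of Theorem \ref{thm:kl}]
We use the auxiliary chain of \cite{JZL25}, following \cite[Appendix A.3]{Ko26}.
Put $s_i=1/\tau_i$ and $q_i=s_i-s_{i+1}=\beta_i/t_i$. By \ref{S}, $q_i\le\eta s_{i+1}$.
The variables $y_i=\ddpm_i/\sqrt{t_i}$ satisfy
\[
y_{i+1}=y_i+q_i\sqrt{t_i}\,\scored_i(\sqrt{t_i}y_i)+\sqrt{(1-\beta_i)q_i}\,Z_i.
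\]
Let $s_i'=s_{i+1}-(1-\beta_i)q_i$, so that $s_i'\ge(1-\eta)s_{i+1}$.

Starting from $y_0^*\sim p_{s_0}$, define $y^*_{i+1}$ as follows.
Run the probability flow $y(s)$ from $y(s_i)=y_i^*$ down to time $s_i'$, and then add $\sqrt{(1-\beta_i)q_i}\,Z_i$.
The velocity field is smooth and $\|\nabla\psi_s\|_{L^2(p_s)}^2\le d/s$.
By \cite[Proposition 8.1.8]{AGS08}, the flow therefore exists for almost every starting point and carries $p_{s_i}$ to $p_s$.
By induction, $y_i^*\sim p_{s_i}$ for all $i$.

The transitions of the two chains are Gaussian with the same covariance.
Write $F_s=\nabla\psi_s(y(s))$. Since $s_i-s_i'=(2-\beta_i)q_i$, the difference of the two means at $y_i^*$ is
\[
\frac12\int_{s_i'}^{s_i}(F_s-F_{s_i})\inte s-\frac{\beta_iq_i}{2}F_{s_i}+q_i\big(F_{s_i}-\sqrt{t_i}\,\scored_i(\sqrt{t_i}y_i^*)\big).
\]
Here $\dot F_s=\Xi_s(y(s))$, and the last bracket has $L^2$ norm at most $\sqrt{t_i}\,\es(t_i)$ by \ref{Hp}.
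The chain rule for relative entropy gives
\begin{multline}\label{eq:chain}
\kl(\slepian_{t_N}\target\mid P^{\ddpm_N})\lesssim\kl(\slepian_{t_0}\target\mid P^{\ddpm_0})\\
+\sum_{i<N}\bigg\{q_i^2\int_{s_i'}^{s_i}\|\Xi_s\|_{L^2(p_s)}^2\inte s+d\eta^2\frac{q_i}{s_i}+\frac{h_i}{t_{i+1}}\es(t_i)^2\bigg\}.
\end{multline}
By convexity of relative entropy, the first term is at most $\frac{t_0}2(|\mu-\hat\mu|^2+\trace\Sigma)+dt_0^2$.
The last two terms in braces sum to at most $d\eta^2\log\frac1{t_0\delta}+\int_{t_0}^{t_N}\es(t)^2t^{-1}\inte t$.

Finally, fix $s$. If $s\in[s_i',s_i]$, then $[s_{i+1},s_i]\subset[\frac{s}{1+\eta},\frac{1+\eta}{1-\eta}s]$, an interval of length at most $4\eta s$.
The sum of $q_i^2$ over these $i$ is therefore at most $16\eta^2s^2$.
By Lemmas \ref{lem:Xi} and \ref{lem:chi}, the remaining part of \eqref{eq:chain} is at most
\[
16\eta^2\int_{s_N/2}^{s_0}s^3\|\Xi_s\|_{L^2(p_s)}^2\frac{\mathrm ds}{s}\lesssim d\eta^2\log(2d)\log\frac1{t_0\delta}.\qedhere
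\]
\end{proof}

\appendix
\section{Appendix: Additional proofs}\label{sec:appendix}

Set $t_{-1}=\tau_{-1}=0$ and $k_{-1}=\tau_0$, and extend the notation $\overline r$ to $[0,\tau_0)$ accordingly.

\subsection{Proof of Proposition \ref{prop:field}}\label{pr:field}

Let $\theta^+_\tau=\rho\one+\int_0^\tau a(r,\theta^+_r)\inte r+B_\tau$.
Then $\theta^+-\rho\one$ is the uncontrolled process for the totally positive law $\target_\rho$. Hence
\[
\xi^+:=\sqrt{t_N}\,(\theta^+_T-\rho\one)/T\sim\slepian_{t_N}\target_\rho.
\]
Put $\zeta_r=a(r,\theta^+_r)-w_r$.
If $\theta^+$ dominates $\hat\theta$ at all earlier grid points, then \eqref{eq:init}, \eqref{eq:euler} and \eqref{eq:pos} give
\[
\theta^+_{\tau_i}-\hat\theta_i\ge\rho\one+\tau_0(\zeta_0-\hat\mu)+\int_0^{\tau_i}(\overline r-r)\inte\zeta_r.
\]
The second term is at least $-2R\kappa\one$.
Apply Lemma \ref{lem:tail} to $\target_\rho$ with $u=0$ and $\phi(r)=(\overline r-r)/\kappa$, and take a union bound over the coordinates.
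With probability at least $1-\alpha/2$, the third term is at least $-6R\kappa\log(4d/\alpha)\one$ for all $i$.
On this event, induction gives $\hat\theta_N\le\theta^+_T$, which implies the upper bound.
The lower bound follows by reflection.\qed

\subsection{Proof of Proposition \ref{prop:lb}}\label{pr:lb}

Since $\hat\mu=a(0,0)$, the recursion \eqref{eq:euler0} also holds for $i=-1$, with $\hat\theta_{-1}=0$ and all $e_i=0$.
Each coordinate of its noise term has variance $k_i+k_i^2/(1+\tau_i)$.

(a) Here $a=0$, so $\hat\theta_N\sim N(0,vTI_d)$, where the Cauchy--Schwarz inequality gives
\[
v=1+\frac1T\sum_{i=-1}^{N-1}\frac{k_i^2}{1+\tau_i}\ge1+\frac{T}{(1+T)(N+1)}\ge1+\frac1{4N}.
\]
Thus $\ddpm_N\sim N(0,v\delta I_d)$, while $\slepian_{t_N}\target=N(0,\delta I_d)$.
Comparing absolute moments of the coordinates gives $\dist\ge\sqrt{2d\delta/\pi}\,(\sqrt v-1)$.
The divergence equals $\frac d2(v^{-1}-1+\log v)$. Both claims follow.

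(b) Let $D$ be a large universal integer, and let $c$ be small depending on $D$.
The intervals $(\frac1{Dn},\frac Dn)$, where $n\in[\sqrt d,d]$ is an odd power of $D$, are disjoint.
There are more than $N+1$ of them, so we can fix $n$ for which the interval contains no $\tau_i$.

Let $\target$ consist of $\lfloor d/n\rfloor$ independent blocks of $n$ equal spins, with common value $1$ with probability $3/4$ and $-1$ otherwise.
The remaining coordinates are set to $1$. This law is totally positive.
The sum $x_i$ of the coordinates of $\hat\theta_i$ in a given block satisfies
\[
x_{i+1}=x_i+nk_i\tanh(x_i+b)+G_i,\qquad\tanh b=1/2,
\]
where the $G_i$ are independent centered Gaussians of variance at most $n(k_i+k_i^2)$.

Let $q\in\{-1,\dots,N-1\}$ be the last index with $\tau_q\le1/(Dn)$.
Then $\E|x_q|\le n\tau_q+\sqrt{2n\tau_q}\le3/\sqrt D$.
Put $c_l=n(\tau_l-\tau_q)$, so that $c_{q+1}\ge D/2$.
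The H\'ajek--R\'enyi inequality gives
\[
P\bigg(\Big|\sum_{i=q}^{l-1}G_i\Big|\ge\frac{c_l}{8}\text{ for some }l>q\bigg)
\le64\sum_{i=q}^{N-1}\frac{n(k_i+k_i^2)}{c_{i+1}^2}\le64\Big(\frac4D+\frac{N+1}{n}\Big).
\]
So with probability at least $7/8$, this event does not occur and $x_q\ge-1/4$.
Since $\tanh(x+b)\ge1/4$ for $x\ge-1/4$, induction then gives $x_l\ge-1/4+c_l/8>0$ for all $l>q$.

The block sum of $\ddpm_N$ is thus positive with probability at least $7/8$, whereas under $\target$ it equals $-n$ with probability $1/4$.
Under any coupling, each block contributes at least $n/8$ to the expected $\ell^1$ distance.
The blocks cover at least $d/2$ coordinates, which proves the claim.\qed

\end{document}
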